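# Hiding Among Gradients: Leverage Determines the Per-Instance Privacy of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy attacks on DP-SGD do much worse on typical datapoints than its worst-case guarantee allows. Thudi et al. asked whether the attacks are weak or the bounds are loose, and gave per-instance upper bounds based on gradient norms. We characterize the per-instance leakage itself. For every dataset, loss and dimension, what the checkpoints of a run reveal about a point is governed by one statistic: the ridge leverage of its clipped gradient among the other gradients, summed over training. We prove upper and lower bounds in terms of this statistic whose ratio tends to 1 as the noise grows, and show that a polynomial-time attack is asymptotically optimal. The only hypothesis relates the noise multiplier $\sigma$ to the expected batch size $b$. It has the form $\sigma^2\ge(1+o(1))\ln b/(4\pi^2)$, and it holds whenever $\sigma\ge0.7$ and $b\le10^5$. The constant $4\pi^2$ is sharp. We also characterize the leakage of groups of any size, up to constant factors, above a sharp threshold that is twice as large. Finally, below half the threshold, the Learning with Errors assumption rules out both tight efficient accounting and optimal efficient attacks.

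## 1 Introduction

DP-SGD [1] protects training data by clipping gradients, sampling a mini-batch and adding Gaussian noise. Its standard analysis is tight on specially built datasets [15]. On benchmark datasets, however, strong attacks fail against many points [5]. Thudi, Jia, Meehan, Shumailov and Papernot [20] asked which side of this gap is at fault. They showed that the bounds are at least partly responsible, by proving better guarantees for a given dataset and a given point.

An upper bound cannot settle the question, since the remaining gap could again come from either side. There is also a difference between the intuition in [20] and what is proved there. The intuition is that a point is hidden when other points have similar gradients. For the update rule that DP-SGD uses, the bound that improves on the worst case sees only the norm of the point's own gradient. It charges the same amount for a unique gradient as for one shared by the whole dataset.

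We close the gap for an adversary who sees all checkpoints and knows all other datapoints, which is the adversary analyzed in [20].

Consider first a single step with sampling rate $q$. Let $v$ be the clipped gradient of the target and $g_1,\dots,g_n$ those of the other points. The adversary does not know which points were sampled, so the released sum has covariance $\Sigma=\sigma^2I+q(1-q)\sum_ig_ig_i^\top$. If the sum were Gaussian, one would expect the leakage to be the *leverage*
$$\lambda=q^2v^\top\Sigma^{-1}v .$$
But the sampling noise is discrete, the gradients are arbitrary, and the dimension may far exceed the batch size. We avoid Gaussian approximation of the sum altogether. An exact integration-by-parts formula exchanges a small shift in the direction $g_i$ for a change in whether point $i$ was sampled. Its remainder has size about $e^{-2\pi^2\sigma^2}$ in every dimension.

This leads to the following results, where $\sigma_*^2=\ln b/(4\pi^2)$.

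1. **One step.** The $\chi^2$-divergence caused by the target lies between $\lambda$ and $\kappa^2\lambda$ (Theorem 3.1). The factor $\kappa$ is explicit, and tends to 1 as $b\to\infty$ with $\sigma^2\ge(1+\gamma)\sigma_*^2$ for fixed $\gamma>0$. For $b\le10^9$ it is at most $2.22$, $1.21$ and $1.05$ at $\sigma=1$, $2$ and $4$.
2. **A full run.** The total leverage bounds the privacy profile from above and below, and an efficient attack comes close to the optimal error (Theorem 3.5).
3. **Groups.** The leakage of any set of points is determined, up to constants, by the change it causes in the mean and covariance of the update (Theorem 3.6).
4. **Limits.** These laws fail below $\sigma_*^2$ for points and below $2\sigma_*^2$ for groups (Theorem 4.1). Below $\sigma_*^2/2$, under Learning with Errors, no efficient algorithm can tell almost perfect privacy from almost complete exposure (Theorem 4.2).

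Above the threshold, then, the question of [20] can be answered point by point. A bound far above the leverage prediction is loose, and an attack far below it can be improved using the checkpoints. Well below the threshold, answering it is intractable.

## 2 Background

We define the quantities we study in Section 2.1 and compare with earlier work in Section 2.2. Composition theorems are discussed in Section 5.1.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L_k$ norm of a random variable. The letters $c,C$ denote positive absolute constants, $C_\alpha$ depends only on $\alpha$, and $\asymp$ means equality up to absolute constant factors. Test functions are smooth and compactly supported. The Hellinger distance is given by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and satisfies $H^2\le\mathrm{TV}\le\sqrt2H$.

### 2.1 DP-SGD and Per-Instance Privacy

Scale the clipping norm to 1. On a dataset $X$ of $n$ points, step $t=1,\dots,T$ releases
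$$Y_t=\sum_{i=1}^nB_{t,i}\,g_{t,i}+W_t,\qquad B_{t,i}\sim\mathrm{Bernoulli}(q),\quad W_t\sim N(0,\sigma^2I_d),$$
with all $B_{t,i}$ and $W_t$ independent. The gradients have norm at most 1 and are otherwise arbitrary functions of the initialization and the earlier releases. This covers any loss and any optimizer. For plain SGD, seeing the $Y_t$ is equivalent to seeing the checkpoints. We put $s=q(1-q)$ and $b=qn$, where $0<q<1$.

Per-instance privacy [22] compares the law $P$ of the run on $X$ with the law $P'$ of the run on $X'=X\cup\{x^*\}$. The *privacy profile* of this pair is
$$\delta(\varepsilon)=\sup_S\,\big(P'(S)-e^\varepsilon P(S)\big),\qquad\varepsilon\in\mathbb R .$$
The profile in the other direction is $1-e^\varepsilon+e^\varepsilon\delta(-\varepsilon)$, so this function determines both. We write $\delta_\mu$ for the profile of $N(\mu,1)$ against $N(0,1)$, as in $\mu$-Gaussian DP [6].

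**Definition 2.1 (Leverage).** Let $v_t$ be the clipped gradient of $x^*$ at step $t$. Set
$$\Sigma_t=\sigma^2I+s\sum_{i=1}^ng_{t,i}g_{t,i}^\top,\qquad\lambda_t=q^2v_t^\top\Sigma_t^{-1}v_t,\qquad\Lambda=\sum_{t=1}^T\lambda_t .$$

Each $\lambda_t$ is known before step $t$ and is at most $q^2/\sigma^2$.

**Definition 2.2 (Admissible noise).** Let
$$\tau(\sigma)=52\,\sigma e^{-2\pi^2\sigma^2},\qquad\kappa=\sigma^2\big(e^{1/\sigma^2}-1\big)\Big(e^{1/(4\sigma^2)}+\tau(\sigma)\sqrt b\Big).$$
The pair $(\sigma,b)$ is *admissible* if $\sigma\ge1/2$ and $\tau(\sigma)^2b\le1$.

Admissibility does not involve the gradients, and it implies $\kappa\le C$. If $b\to\infty$ and $\sigma^2\ge(1+\gamma)\sigma_*^2$ for a fixed $\gamma>0$, then $\tau(\sigma)^2b\to0$ and $\kappa\to1$.

### 2.2 Earlier Data-Dependent Analyses

Per-instance accounting for DP-SGD has relied on individual sensitivities [3, 8, 19, 20, 24]. At Rényi order 2, Theorem 3.2 of [20] gives the per-step bound $\chi^2\le q^2(e^{|v|^2/\sigma^2}-1)$. Their Theorem 3.6 does use the other gradients, but they report that for the sum update rule it is worse than the data-independent bound. Sepahvand et al. [19] found the resulting group bounds too loose to rank forget sets, and left a tight group analysis open.

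The idea that sampling hides a person in a crowd appears in [9], and the privacy of SGD's own randomness was studied empirically in [10]. Leverage is known to control per-instance privacy and membership inference in linear regression [7, 22].

The closest work connects membership inference to Mahalanobis distance, following Sankararaman et al. [18]. Leemann et al. [12] analyze noisy SGD through a Gaussian approximation of the batch mean. Azize and Basu [2] find the limiting optimal attack on one release of an empirical mean, possibly noisy or subsampled, when the data have independent coordinates. The linear score in our attack is essentially theirs. Both papers draw the other points i.i.d. and hide them from the adversary. Our bounds are non-asymptotic, hold for every fixed dataset known to the adversary, and cover adaptive multi-epoch training.

## 3 A Two-Sided Per-Instance Analysis of DP-SGD

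We treat one step, then a full run, then groups.

### 3.1 Leverage Determines the Leakage of One Step

Fix the past and drop the index $t$. Let $p$ be the density of $Y=\sum_iB_ig_i+W$. With the target present the density is $p'=(1-q)p+q\,p(\cdot-v)$. For $Y\sim p$ define
$$\xi=\frac{p'(Y)}{p(Y)}-1,\qquad U=q\,v^\top\Sigma^{-1}\Big(Y-q\sum_ig_i\Big).$$

**Theorem 3.1.** *For $\sigma\ge1/2$ and any vectors $v,g_1,\dots,g_n$ of norm at most 1,*
$$\lambda\le\chi^2(p'\|p)=\mathbb E\xi^2\le\kappa^2\lambda,\qquad\mathbb E(\xi-U)^2\le(\kappa^2-1)\lambda .$$
*If $(\sigma,b)$ is admissible, then also $\mathbb E\xi^4\le C\lambda^2$.*

The second inequality says that the likelihood ratio of two mixtures with exponentially many components is close to a linear function. For $n=0$ and $|v|=1$ the ratio $\mathbb E\xi^2/\lambda$ equals $\sigma^2(e^{1/\sigma^2}-1)$, so a factor $1+\Omega(\sigma^{-2})$ is unavoidable.

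The proof begins in one dimension, by writing a derivative as a unit difference plus a small remainder.

**Lemma 3.2.** *Let $Z\sim N(0,\rho^2)$ with $\rho\ge1/2$. There are functions $h,r$ with $0\le h(x)\le e^{-x/(2\rho^2)}$ and $|r|\le\tau(\rho)$ such that, for every test function $\psi$,*
$$\mathbb E\psi'(Z)-\mathbb E[r(Z)\psi(Z)]=\mathbb E\big[h(Z)(\psi(Z+1)-\psi(Z))\big]=\mathbb E\big[h(-Z)(\psi(Z)-\psi(Z-1))\big].$$

*Proof.* Let $\varphi$ be the density of $Z$, and set
$$S(y)=-\sum_{k\ge0}\varphi'\big(|y|+k+\tfrac12\big)\ge0,\qquad\vartheta(x)=\sum_{k\in\mathbb Z}\varphi(x+k).$$
For $|x|\ge1/2$, the difference $S(x-\frac12)-S(x+\frac12)$ telescopes to $-\varphi'(x)$. For $|x|<1/2$ it equals $\sum_{k\ne0}\varphi'(x+k)$. Hence
$$-\varphi'(x)=S(x-\tfrac12)-S(x+\tfrac12)-\vartheta'(x)\mathbf 1_{|x|<1/2}.$$
Put $h(x)=S(x+\frac12)/\varphi(x)$ and $r(x)=-\vartheta'(x)\mathbf 1_{|x|<1/2}/\varphi(x)$. Multiply the display by $\psi$ and integrate. Shifting the variable in the first or the second term gives the two identities, since $S$ and $\varphi$ are even.

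For $u\ge0$,
$$\varphi(u-\tfrac12)-\varphi(u+\tfrac12)=2e^{-1/(8\rho^2)}\sinh\Big(\frac u{2\rho^2}\Big)\varphi(u)\ge-e^{-1/(8\rho^2)}\varphi'(u).$$
Summing over $u=|y|+k+\frac12$ gives $S(y)\le e^{1/(8\rho^2)}\varphi(y)$, which is the bound on $h$.

Poisson summation gives $\vartheta(x)=1+2\sum_{k\ge1}e^{-2\pi^2\rho^2k^2}\cos2\pi kx$. For $\rho\ge1/2$ it follows that $|\vartheta'|\le1.001\cdot4\pi e^{-2\pi^2\rho^2}$. On $|x|<1/2$ we have $1/\varphi\le\sqrt{2\pi e}\,\rho$. Finally, $1.001\cdot4\pi\sqrt{2\pi e}<52$. ∎

Applying this along each gradient gives a formula in any dimension.

**Lemma 3.3.** *Let $\sigma\ge1/2$. There is a function $R_v(B,W)$, linear in $v\in\mathbb R^d$, such that for every test function $f$,*
$$\mathbb E\,\partial_vf(Y)=\mathbb E[f(Y)R_v(B,W)].$$
*With $\ell=v^\top\Sigma^{-1}v$, and any $z$ with $|z|\le u\le1$,*
$$\|R_v(B,W+z)\|_2\le\Big(e^{(2u+1)/(4\sigma^2)}+\tau(\sigma)\sqrt b\Big)\sqrt\ell .$$
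*If $(\sigma,b)$ is admissible and $|z|\le3$, then $\|R_v(B,W+z)\|_4\le C\sqrt\ell$.*

*Proof.* Discard zero gradients. The variable $Z_i=\langle W,g_i\rangle/|g_i|^2$ is Gaussian with standard deviation $\sigma/|g_i|\ge\sigma$, and is independent of $W-Z_ig_i$. Let $h_i,r_i$ be given by Lemma 3.2. Since $\tau$ decreases on $[1/2,\infty)$, we have $|r_i|\le\tau(\sigma)$.

Condition on $W-Z_ig_i$ and on $B_j$ for $j\ne i$. Then $f(Y)=\psi(Z_i+B_i)$ and $\partial_{g_i}f(Y)=\psi'(Z_i+B_i)$ for a test function $\psi$. Apply the first identity of Lemma 3.2 to $\psi$ and the second to $\psi(\cdot+1)$, with weights $1-q$ and $q$. This gives
$$\mathbb E\psi'(Z_i+B_i)=\mathbb E\big[K_i\,(\psi(Z_i+1)-\psi(Z_i))\big]+\mathbb E[r_i(Z_i)\psi(Z_i+B_i)],$$
where $K_i=K_i(W)=(1-q)h_i(Z_i)+qh_i(-Z_i)$. The average of $(B_i-q)\psi(Z_i+B_i)$ over $B_i$ is $s(\psi(Z_i+1)-\psi(Z_i))$. Therefore
$$s\,\mathbb E\,\partial_{g_i}f(Y)=\mathbb E\big[f(Y)\big((B_i-q)K_i+s\,r_i(Z_i)\big)\big].$$

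Let $w=\Sigma^{-1}v$ and $a_i=\langle w,g_i\rangle$, so that
$$v=\sigma^2w+s\sum_ia_ig_i,\qquad\ell=\sigma^2|w|^2+s\sum_ia_i^2 .$$
Gaussian integration by parts gives $\sigma^2\mathbb E\,\partial_wf(Y)=\mathbb E[f(Y)\langle w,W\rangle]$. So the identity holds with
$$R_v=\langle w,W\rangle+\sum_ia_i(B_i-q)K_i(W)+s\sum_ia_ir_i(Z_i).$$

Now replace $W$ by $W+z$. By Cauchy–Schwarz, the last term is at most $\tau(\sigma)\sqrt{b\ell}$ in absolute value. The other $n+1$ summands are orthogonal. We have $\mathbb E\langle w,W+z\rangle^2\le\sigma^2|w|^2(1+u^2/\sigma^2)$. Also
$$0\le K_i(W)\le(1-q)e^{-\langle W,g_i\rangle/(2\sigma^2)}+qe^{\langle W,g_i\rangle/(2\sigma^2)},$$
so $\|K_i(W+z)\|_2\le e^{(2u+1)/(4\sigma^2)}$. These summands therefore have total second moment at most $e^{(2u+1)/(2\sigma^2)}\ell$, which proves the $L_2$ bound.

For the $L_4$ bound, $\|\langle w,W+z\rangle\|_4\le(2\sigma+3)|w|\le C\sqrt\ell$ and $\|K_i(W+z)\|_4\le C$. For fixed numbers $c_i$,
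$$\mathbb E\Big(\sum_ic_i(B_i-q)\Big)^4\le3\Big(s\sum_ic_i^2\Big)^2+s\sum_ic_i^4 .$$
Apply this conditionally on $W$ with $c_i=a_iK_i(W+z)$. Since $s\sum_ia_i^2\le\ell$ and $a_i^2\le|w|^2\le4\ell$, the expectation is at most $C\ell^2$. ∎

*Proof of Theorem 3.1.* Let $L=p(Y-v)/p(Y)$, so $\xi=q(L-1)$. Let $G_u=\exp(u\langle v,W\rangle/\sigma^2-u^2|v|^2/(2\sigma^2))$ be the likelihood ratio for shifting $W$ by $uv$. By Lemma 3.3,
$$\mathbb Ef(Y+v)-\mathbb Ef(Y)=\int_0^1\mathbb E[f(Y+uv)R_v(B,W)]\,du=\mathbb E\Big[f(Y)\int_0^1R_v(B,W-uv)\,G_u\,du\Big].$$
So $L-1$ is the conditional expectation of the inner integral given $Y$. Note that $G_u^k=e^{k(k-1)u^2|v|^2/(2\sigma^2)}G_{ku}$. The inequalities of Jensen and Minkowski then give
$$\|L-1\|_k\le\int_0^1e^{(k-1)u^2/(2\sigma^2)}\,\big\|R_v(B,W+(k-1)uv)\big\|_k\,du .$$
For $k=2$, using $u^2\le u$, the right side is at most
$$\Big(e^{1/(4\sigma^2)}+\tau(\sigma)\sqrt b\Big)\sqrt\ell\int_0^1e^{u/\sigma^2}du=\kappa\sqrt\ell .$$
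For $k=4$ and admissible noise it is at most $C\sqrt\ell$. As $\lambda=q^2\ell$, these are the two upper bounds on moments of $\xi$.

Finally, $Y$ has covariance $\Sigma$ and the target moves its mean by $qv$. Hence $\mathbb EU^2=\mathbb E[U\xi]=\lambda$, and $0\le\mathbb E(\xi-U)^2=\mathbb E\xi^2-\lambda$. This last step is the Hammersley–Chapman–Robbins argument. ∎

A Taylor expansion gives the same law at every Rényi order (Appendix A.1).

**Corollary 3.4.** *For admissible $(\sigma,b)$ and $\alpha>1$, both $D_\alpha(p'\|p)$ and $D_\alpha(p\|p')$ lie between $\frac\alpha2\lambda(1-C_\alpha\sqrt\lambda)$ and $\frac\alpha2\lambda(\kappa^2+C_\alpha\sqrt\lambda)$.*

### 3.2 Composition over a Training Run

We first describe the attack. Put $\eta=\sqrt{\kappa^2-1}$ and $\Lambda_0=C_1\ln(2+1/\eta)$, for a large absolute constant $C_1$.

**The leverage attack.** Compute the score $U_t$ at each step. Stop at the first time $t^*$ at which $\sum_{t\le t^*}\lambda_t\ge\Lambda_0$, or at $t^*=T$ if there is none. Output
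$$\widehat L=\prod_{t\le t^*}\frac{(1+U_t/2)^2}{1+\lambda_t/4}.$$
Given a prior probability $\pi_1$ of membership, guess "member" if $\pi_1\widehat L>1-\pi_1$. The attack solves one linear system per step and trains no additional models.

**Theorem 3.5.** *Let $(\sigma,b)$ be admissible. The following hold for every dataset, target, loss, dimension and number of steps.*

*(a) With the expectation taken under either $P$ or $P'$,*
$$H^2(P,P')\asymp\mathbb E\min(1,\Lambda).$$

*(b) For all $\mu>0$ and $\varepsilon\in\mathbb R$, with $\Delta=C(q\mu^2/\sigma)^{1/3}$,*
$$\delta_\mu(\varepsilon)-P'(\Lambda<\mu^2)-\Delta\;\le\;\delta(\varepsilon)\;\le\;\delta_{\kappa\mu}(\varepsilon)+P'(\Lambda>\mu^2)+\Delta .$$

*(c) For $\alpha>1$ and $0<\beta<1$, with probability at least $1-\beta$ under $P'$,*
$$\ln\frac{dP'}{dP}\le\frac\alpha2\Big(\kappa^2+C_\alpha\frac q\sigma\Big)\Lambda+\frac{\ln(1/\beta)}{\alpha-1}.$$
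*The same holds with $P$ and $P'$ exchanged.*

*(d) For every prior, the error probability of the leverage attack exceeds that of the best computationally unbounded attack by at most $C\eta\sqrt{\ln(2+1/\eta)}\,H(P,P')$.*

Part (b) identifies the limiting privacy exactly. Take any sequence of training problems with $b\to\infty$, $\sigma^2\ge(1+\gamma)\sigma_*^2$, and $\Lambda\to\mu^2$ in $P'$-probability. Then the per-instance profile converges to that of $\mu$-Gaussian DP. Parts (a), (c) and (d) need no concentration of $\Lambda$. Part (c) bounds the privacy loss of a run by a quantity computed from that run alone.

*Proof sketch.* Theorem 3.1 shows that the likelihood ratio has martingale increments of relative variance about $\lambda_t$, with controlled fourth moments. Each part follows by stopping this martingale when the accumulated variance reaches a suitable level, or from an exponential supermartingale. The full proof is in Appendix A.2.

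### 3.3 Groups of Datapoints

Now add a set $F$ of any size to $X$. At a given step let its clipped gradients be $v_j$, and let $p_F$ be the density of the release. Define
$$m=q\,\Sigma^{-1/2}\sum_{j\in F}v_j,\qquad\Gamma=s\sum_{j\in F}\Sigma^{-1/2}v_jv_j^\top\Sigma^{-1/2},\qquad\lambda_F=|m|^2+\operatorname{tr}(\Gamma^2).$$
Here $m$ and $\Gamma$ are the whitened changes in mean and covariance. Let $\Lambda_F$ be the sum of $\lambda_F$ over all steps, and $P_F$ the law of the run on $X\cup F$.

**Theorem 3.6.** *Suppose $\sigma\ge2$ and $\big(\sqrt{(\sigma^2-1)/2},\,b\big)$ is admissible. Then*
$$H^2(p,p_F)\asymp\min(1,\lambda_F),\qquad H^2(P,P_F)\asymp\mathbb E\min(1,\Lambda_F),$$
*with the expectation taken under either law.*

The constants do not depend on $|F|$. The hypothesis holds for all $\sigma\ge2$ and $b\le10^{20}$, and asymptotically it reads $\sigma^2\ge(2+o(1))\sigma_*^2$. Gradients within a group can cancel in the mean, in which case the group leaks only through its covariance.

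*Proof sketch.* Interpolating between $p$ and $p_F$ produces first and second derivatives. The Kadison–Singer theorem [13] splits $X$ into two parts that each keep a constant fraction of $\Sigma$, and Lemma 3.3 removes one derivative using each part. Linear and quadratic tests give the lower bound. The full proof is in Appendix A.3.

## 4 The Noise Threshold

We now show that the hypotheses on $\sigma$ cannot be removed. The examples use the linear loss $\langle\theta,x\rangle$, so each datapoint is its own gradient and the releases are i.i.d.

### 4.1 Both Thresholds Are Sharp

**Theorem 4.1.** *Fix $0<\gamma<1$ and $q\le1/2$. In dimension one, let $X$ consist of $n$ copies of $1$, and let $T=\lceil q^{-2}e^{4\pi^2\sigma^2}b^{\gamma/2}\rceil$.*

*(a) If $\sigma^2\le(1-\gamma)\sigma_*^2$ and $x^*=\frac12$, then $\Lambda\le b^{-\gamma/2}$ but $\mathrm{TV}(P,P')\ge1-2b^{-\gamma/2}$.*

*(b) If $\sigma^2\le2(1-\gamma)\sigma_*^2$ and $F=\{\frac12,-\frac12\}$, then $\Lambda_F\le b^{-\gamma/2}$ but $\mathrm{TV}(P,P_F)\ge1-2b^{-\gamma/2}$.*

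*Proof.* Since $\Sigma\ge sn\ge b/2$, we have $\lambda\le q^2/(2b)$ in (a) and $\lambda_F\le1/(2n)^2=q^2/(4b^2)$ in (b). In the two cases $e^{4\pi^2\sigma^2}$ is at most $b^{1-\gamma}$ and $b^{2-2\gamma}$. This gives the leverage bounds.

On $X$, the mean of $\cos2\pi Y_t$ is $e^{-2\pi^2\sigma^2}$. Each added point multiplies it by $1-2q$, so the two hypotheses have means at least $2qe^{-2\pi^2\sigma^2}$ apart. Compare the average over $T$ steps with their midpoint. By Chebyshev's inequality, each error probability is at most $e^{4\pi^2\sigma^2}/(q^2T)\le b^{-\gamma/2}$. ∎

Here the sampling noise lies on a lattice, and the adversary removes it by reducing modulo that lattice. The threshold is thus an instance of lattice smoothing [14]. Theorem 3.1 shows that no configuration in any dimension needs asymptotically more noise than this one.

### 4.2 With Less Noise, Per-Instance Privacy Is Hard to Compute

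We use the following form of the Learning with Errors assumption [17].

**Assumption (LWE).** Let $M$ and $Q$ be polynomially bounded in $k$, with $Q$ a power of two. Draw $y,a_0,\dots,a_M$ uniformly from $\mathbb Z_Q^k$, and draw $\omega_0,\dots,\omega_M$ by rounding independent $N(0,k)$ variables. Then polynomial-size circuits cannot distinguish the pairs $(a_i,\langle a_i,y\rangle+\omega_i\bmod Q)$ from uniform pairs with non-negligible advantage.

**Theorem 4.2.** *Assume LWE and fix $0<\gamma<1$. Let $q=1/2$, and let $b\to\infty$ through integers with $1/4\le\sigma^2\le(1-\gamma)\sigma_*^2/2$. There are $d,T\le b$, a target $x^*$, and two efficiently samplable distributions $\mathcal D_0,\mathcal D_1$ on datasets of $2b$ points such that:*

1. *under $\mathcal D_0$, $\mathrm{TV}(P,P')=o(1)$ with probability $1-o(1)$;*
2. *under $\mathcal D_1$, $\mathrm{TV}(P,P')=1-o(1)$ with probability $1-o(1)$;*
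3. *$\mathcal D_0$ and $\mathcal D_1$ are computationally indistinguishable.*

*Consequently, every polynomial-size attack, given the dataset and the run, has average advantage $o(1)$ on $\mathcal D_1$. Every polynomial-size accountant that always outputs a valid upper bound on $\mathrm{TV}(P,P')$ outputs $1-o(1)$ on almost all of $\mathcal D_0$.*

*Proof sketch.* The gradients generate a lattice built from LWE samples. Under $\mathcal D_0$ the target is almost a short integer combination of them, so fluctuations in the sampled counts absorb it. Under $\mathcal D_1$ the lattice is random, and exhaustive decoding removes the sampling noise. We borrow the two-mode structure from lossy functions [16] and the binary expansion of LWE samples from [4]. The full proof is in Appendix A.4.

## 5 Discussion

We relate our composition step to earlier ones, then turn to limitations, open questions and applications.

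### 5.1 Adaptive Composition Theorems

The martingale methods behind Theorem 3.5 are established. Lemma A.1 is a discrete form of the theory of Hellinger processes [11]. Part (b) is an adaptive central limit theorem, close to that of Tran et al. [21]. Part (c) uses the supermartingale behind privacy filters and odometers [8, 23]. The new input is Theorem 3.1, which supplies the true per-step divergence up to the factor $\kappa^2$. With it these methods give lower bounds as well as upper bounds. They also avoid the growth of the Rényi order in the composition theorem of [20].

### 5.2 Limitations

Our upper bounds on divergences pass to the final model by post-processing. The lower bounds and the attack need the checkpoints. All results assume Poisson sampling.

The factor $\kappa$ is explicit, but we have not optimized $C$ or $C_\alpha$. The additive error in Theorem 3.5(b) makes it uninformative for very small $\delta$, where part (c) applies. At small noise $\kappa$ is large. The CIFAR-10 setting $\sigma=0.625$, $b=128$ listed in [20] is admissible with $\kappa\approx10$, while its MNIST setting $\sigma=0.469$ is not covered.

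We have not measured leverage on trained networks. Also, $\Lambda$ depends on the private data, so publishing it requires its own privacy analysis.

### 5.3 Theoretical Questions

Between $\sigma_*^2/2$ and $\sigma_*^2$ the leverage law fails, but we do not know whether per-instance privacy is hard to compute. It is also open whether a leverage law holds when batches are formed by shuffling.

### 5.4 Applications

**When gradients look alike.** The ridge regression identity gives
$$\lambda=q^2\min_{a\in\mathbb R^n}\Big\{\frac{|v-\sum_ia_ig_i|^2}{\sigma^2}+\frac{|a|^2}s\Big\}.$$
So a point is hidden exactly when its gradient is close to a combination of other gradients with small coefficients. If $v$ is within distance $r$ of the average of $k$ other gradients, then
$$\lambda\le\frac{q^2r^2}{\sigma^2}+\frac q{(1-q)k},$$
even when $|v|=1$. Any choice of $a$ gives a valid upper bound, so an auditor may work with a subset of the data. Norm-based accounting is tight when $v$ is orthogonal to the other gradients. When all gradients are the same unit vector, $q^2|v|^2/\sigma^2$ exceeds $\lambda$ by the factor $1+sn/\sigma^2$.

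**How many points can leak.** Take one run on a dataset $X'$, and let $\Lambda_x$ be the leverage of $x$ relative to $X'\setminus\{x\}$. Let $\Sigma_t'$ be the covariance with all points included, and let $d_t=\operatorname{tr}(I-\sigma^2\Sigma_t'^{-1})$ be the effective dimension of the gradients. Summing $s\,g^\top\Sigma_t'^{-1}g$ over all gradients gives $d_t$. Removing one point gives a covariance with $\Sigma_t\preceq\Sigma_t'\preceq(1+s/\sigma^2)\Sigma_t$. Hence
$$\frac q{1-q}\sum_td_t\;\le\;\sum_{x\in X'}\Lambda_x\;\le\;\Big(1+\frac s{\sigma^2}\Big)\frac q{1-q}\sum_td_t .$$
For small $q$, the average leverage is about the number of epochs times the mean effective dimension, divided by the dataset size. When this ratio is small in expectation and the noise is admissible, Theorem 3.5(a) shows that every attack fails on most points.

**Unlearning and forgeability.** Theorem 3.6 says, up to constants, for which forget sets the entire run is already close to a run without them. This gives the tight group analysis sought in [19], for the Hellinger distance between runs. It also says when a trainer can plausibly claim that a sequence of checkpoints came from the smaller dataset, an application proposed in [20].

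## 6 Conclusion

Above a sharp noise threshold, the per-instance privacy of a DP-SGD run is determined by gradient leverage, and an efficient attack asymptotically achieves it. This holds for all datasets and losses, and it makes precise the sense in which similar gradients protect a point. Below half the threshold, under LWE, no efficiently computable characterization exists.

## A Proofs

### A.1 Proof of Corollary 3.4

We have $1+\xi=\mathbb E[1-q+qG_1\mid Y]$. By Jensen's inequality, $\mathbb E(1+\xi)^j\le\max(1,e^{j(j-1)/(2\sigma^2)})$ for every real $j$.

For $j\in\{\alpha,1-\alpha\}$ we have $\binom j2=\binom\alpha2$, and Taylor's theorem gives
$$\Big|(1+\xi)^j-1-j\xi-\binom\alpha2\xi^2\Big|\le C_\alpha|\xi|^3\max\big(1,(1+\xi)^{j-3}\big).$$
By Hölder's inequality, the right side has expectation at most $C_\alpha\|\xi\|_4^3\le C_\alpha\lambda^{3/2}$. The two divergences are $\frac1{\alpha-1}\ln\mathbb E(1+\xi)^j$. These expectations are at least 1, and $\mathbb E\xi=0$ and $\lambda\le4$. So each divergence is within $C_\alpha\lambda^{3/2}$ of $\frac\alpha2\mathbb E\xi^2$. Now apply Theorem 3.1. ∎

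### A.2 Proof of Theorem 3.5

**Lemma A.1.** *Let $P,Q$ be laws of a sequence given by conditional densities, with those of $P$ positive. Let $h_t$ be the squared Hellinger distance between the conditional laws at step $t$, and let $A=\sum_th_t$. Then*
$$\tfrac1{10}\,\mathbb E_P\min(1,A)\le H^2(P,Q)\le36\,\mathbb E_P\min(1,A).$$

*Proof.* Work under $P$. Let $Z_t$ be the square root of $dQ/dP$ up to time $t$. Its conditional mean is $Z_{t-1}(1-h_t)$, so $H^2=1-\mathbb EZ_T=\mathbb E\sum_tZ_{t-1}h_t$. At any stopping time $t^*\le T$, we have $\mathbb E(Z_{t^*}-1)^2=2(1-\mathbb EZ_{t^*})\le2H^2$. Therefore
$$P\big(\max_t|Z_t-1|\ge x\big)\le2H^2/x^2 .$$
It follows that $\mathbb E\min(1,A)\le P(\min_tZ_t<\frac12)+2\,\mathbb E\sum_tZ_{t-1}h_t\le10H^2$.

For the upper bound, let $t^*$ be the last time $t\ge0$ with $h_1+\dots+h_t\le1$. This is a stopping time, because $h_t$ is known before step $t$. With $Z^*=\max_tZ_t$,
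$$H^2=\mathbb E\sum_{t\le t^*}Z_{t-1}h_t+\mathbb E(Z_{t^*}-Z_T)\le2\,\mathbb E[Z^*\min(1,A)]\le18\,\mathbb E\min(1,A)+2\,\mathbb E(Z^*-9)_+ .$$
The tail bound gives $\mathbb E(Z^*-9)_+\le H^2/4$, and the claim follows. ∎

Below, $L_t=\prod_{j\le t}(1+\xi_j)$ is $dP'/dP$ up to time $t$, and $\zeta=q/\sigma\le2$.

**Part (a).** For one step, $2h=\mathbb E(\sqrt{1+\xi}-1)^2\le\mathbb E\xi^2\le C\lambda$. Cauchy–Schwarz gives $(\mathbb E|\xi|)^2\le2h\,\mathbb E(\sqrt{1+\xi}+1)^2\le8h$. Hölder's inequality and Theorem 3.1 give $(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge c\lambda$ when $\lambda>0$. Thus $h_t\asymp\lambda_t$. Apply Lemma A.1 with either law as the reference.

**Part (b).** Let $\psi(x)=(1-e^{\varepsilon-x})_+$, which is 1-Lipschitz with values in $[0,1]$. Let $N_y$ denote a fresh $N(y/2,y)$ variable. Then $\delta(\varepsilon)=\mathbb E_{P'}\psi(\ln L_T)$ and $\delta_\mu(\varepsilon)=\mathbb E\psi(N_{\mu^2})$.

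Let $\nu_t\in[\lambda_t,\kappa^2\lambda_t]$ be the conditional second moment of $\xi_t$ under $P$. The conditional third absolute moment is at most $C\lambda_t^{3/2}\le C\zeta\nu_t$. On $x>-1$, each of the functions
$$(1+x)\ln(1+x)-x-\tfrac{x^2}2,\qquad(1+x)\ln^2(1+x)-x^2,\qquad(1+x)|\ln(1+x)|^3$$
is at most $C|x|^3$ in absolute value. So under $P'$, given the past, $\ln(1+\xi_t)$ has mean $\nu_t/2$, second moment $\nu_t$ and third absolute moment $0$, each up to an error $C\zeta\nu_t$. The same is true of $N_{\nu_t}$.

Fix $V>0$. Let $V_t=\nu_1+\dots+\nu_t$, and let the stopping time $t^*$ be the last $t$ with $V_t\le V$. For $0<a\le1$, let $\tilde\psi$ be the convolution of $\psi$ with $N(0,a^2)$. Then $|\tilde\psi-\psi|\le a$, and the first three derivatives of $\tilde\psi$ are bounded by $C/a^2$.

Put $\Psi(x,y)=\mathbb E\tilde\psi(x+N_y)$. On $\{t\le t^*\}$ we have $\Psi(x,V-V_{t-1})=\mathbb E\Psi(x+N_{\nu_t},V-V_t)$. By Taylor's theorem and the moment comparison, the conditional mean of $\Psi(\ln L_t,V-V_t)$ is within $C\zeta\nu_t/a^2$ of $\Psi(\ln L_{t-1},V-V_{t-1})$. Summing over $t\le t^*$ gives total error $C\zeta V/a^2$. Choosing $a=(\zeta V)^{1/3}$ yields
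$$\big|\mathbb E_{P'}\psi(\ln L_{t^*}+N_{V-V_{t^*}})-\delta_{\sqrt V}(\varepsilon)\big|\le C(\zeta V)^{1/3}.\tag{1}$$
If $\zeta V>1$, this inequality is trivial.

For the upper bound take $V=\kappa^2\mu^2$. If $\Lambda\le\mu^2$ then $t^*=T$, so $\delta(\varepsilon)\le\mathbb E_{P'}\psi(\ln L_{t^*})+P'(\Lambda>\mu^2)$. Since $\mathbb Ee^{-N_y}=1$, Jensen's inequality gives $\psi(x)\le\mathbb E\psi(x+N_y)$. Now apply (1).

For the lower bound take $V=\mu^2$. Post-processing gives $\delta(\varepsilon)\ge\mathbb E_{P'}\psi(\ln L_{t^*})$. If $\Lambda\ge\mu^2$, then $V-V_{t^*}\le\min(C\zeta^2,\mu^2)$. On this event, deleting the Gaussian term in (1) costs at most $C\min(\zeta,\mu)\le C(\zeta\mu^2)^{1/3}$. The complementary event costs at most its probability.

**Part (c).** Let $\rho=\frac\alpha2(\kappa^2+C_\alpha\zeta)$. By Corollary 3.4, $\exp\big((\alpha-1)(\ln L_t-\rho\sum_{j\le t}\lambda_j)\big)$ is a $P'$-supermartingale starting at 1. Apply Markov's inequality. The other direction is identical.

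**Part (d).** Let $t^*$ now be the stopping time of the attack, and let a subscript $*$ denote a law stopped at $t^*$. Each factor of $\widehat L$ has conditional mean 1 under $P$. So $\widehat L$ is the likelihood ratio of some law $\widehat P_*$ against $P_*$.

Let $\hat h$ be the one-step squared Hellinger distance between $\widehat P$ and $P'$. Using $|\sqrt{1+\xi}-1-\xi/2|\le\xi^2/2$ and $\|1+U/2\|_2=\sqrt{1+\lambda/4}$,
$$\sqrt{2\hat h}=\Big\|\sqrt{1+\xi}-\frac{|1+U/2|}{\sqrt{1+\lambda/4}}\Big\|_2\le\tfrac12\|\xi\|_4^2+\tfrac12\|\xi-U\|_2+\frac\lambda8\le C\eta\sqrt\lambda .$$
The last step uses Theorem 3.1 and $\sqrt\lambda\le1/\sigma\le\eta$. The leverage accumulated by time $t^*$ is at most $(\Lambda_0+4)\min(1,\Lambda)$. So Lemma A.1 and part (a) give
$$\mathrm{TV}(P'_*,\widehat P_*)\le C\eta\sqrt{\Lambda_0}\,H(P,P').$$
The attack is the Bayes test between $P_*$ and $\widehat P_*$. Its error on $(P_*,P'_*)$ therefore exceeds the optimal error for that pair by at most twice this distance.

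It remains to bound the cost of stopping. Outside the event $E=\{\sum_{t\le t^*}\lambda_t\ge\Lambda_0\}$ the whole run is observed. So stopping increases the optimal error by at most $\mathbb E_P[\min(1,L_{t^*})\mathbf 1_E]$. We bound this in two ways.

First, it is at most $P'(E)$, which is at most $CH^2(P,P')$ by part (a), since $\Lambda_0\ge1$. Second, it is at most $\mathbb E_P[\sqrt{L_{t^*}}\mathbf 1_E]\le e^{-c\Lambda_0}\le\eta^2$. This holds because $\sqrt{L_t}\,e^{h_1+\dots+h_t}$ is a $P$-supermartingale and $h_t\ge c\lambda_t$. The geometric mean of the two bounds is $C\eta H(P,P')$. ∎

### A.3 Proof of Theorem 3.6

By Lemma A.1 it suffices to treat one step.

**Splitting the noise.** We use Corollary 1.5 of [13] with two parts. If $\sum_iu_iu_i^\top=I$ and $|u_i|^2\le\beta$ for all $i$, then the indices can be partitioned into $S_1,S_2$ with $\sum_{i\in S_a}u_iu_i^\top\preceq(1/\sqrt2+\sqrt\beta)^2I$ for $a=1,2$. Padding with short vectors extends this to $\sum_iu_iu_i^\top\preceq I$.

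Apply it to $u_i=\sqrt s\,\Sigma^{-1/2}g_i$, for which $|u_i|^2\le1/16$. Write $Y=Y^1+Y^2+W^3$ as a sum of independent terms. Here $W^3\sim N(0,I)$, and $Y^a$ is $\sum_{i\in S_a}B_ig_i$ plus Gaussian noise of variance $(\sigma^2-1)/2\ge\sigma^2/4$ per coordinate. Then
$$\operatorname{Cov}(Y^1)\succeq\tfrac14\Big(\Sigma-s\sum_{i\in S_2}g_ig_i^\top\Big)\succeq\Sigma/50,$$
and likewise for $Y^2$. Lemma 3.3 gives independent weights $R_v^1,R_v^2$ for $Y^1,Y^2$. They are linear in $v$ and satisfy $\mathbb E(R_v^a)^2\le Cv^\top\Sigma^{-1}v$.

**Upper bound.** Let $B_j'$ be the sampling indicators of $F$, and let $\bar v=q\sum_jv_j$. For $0\le u\le1$, let $p_u$ be the density of $Y_u=Y+u\sum_jB_j'v_j$. For a test function $f$,
$$\frac d{du}\mathbb Ef(Y_u)=\mathbb E\,\partial_{\bar v}f(Y_u)+\sum_j\mathbb E[(B_j'-q)\partial_{v_j}f(Y_u)].$$
Averaging over $B_j'$ shows that the $j$th summand equals
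$$s\int_0^u\mathbb E\,\partial_{v_j}^2f(Y_u+z_{j,x})\,dx,\qquad z_{j,x}=(x-uB_j')v_j,\quad|z_{j,x}|\le1 .$$
Absorb the shift into $W^3$, then integrate by parts in $Y^1$ and in $Y^2$. The summand becomes $s\,\mathbb E[f(Y_u)R_{v_j}^1R_{v_j}^2J_j]$, where
$$J_j=\int_0^u\exp\big(\langle z_{j,x},W^3\rangle-|z_{j,x}|^2/2\big)\,dx .$$
The $J_j$ are independent of $R^1,R^2$ and satisfy $\|J_j\|_2\le\sqrt e$. Thus $\partial_u\ln p_u(Y_u)$ is the conditional expectation, given $Y_u$, of
$$D_u=R_{\bar v}^1+s\sum_jR_{v_j}^1R_{v_j}^2J_j .$$

Define matrices $M^a$ by $M_{jk}^a=s\,\mathbb E[R_{v_j}^aR_{v_k}^a]$. By linearity, $0\preceq M^a\preceq C\,(s\,v_j^\top\Sigma^{-1}v_k)_{j,k}$. The Gram matrix on the right has the same nonzero eigenvalues as $\Gamma$, so $\sum_{j,k}(M_{jk}^a)^2\le C\operatorname{tr}(\Gamma^2)$. By independence and Cauchy–Schwarz,
$$\mathbb ED_u^2\le C|m|^2+2e\sum_{j,k}|M_{jk}^1M_{jk}^2|\le C\lambda_F .$$
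Hence $\int(\partial_u\sqrt{p_u})^2\le C\lambda_F$. Integrating over $u$ gives $H^2(p,p_F)\le C\lambda_F$.

**Lower bound.** For any statistic $S$, Cauchy–Schwarz gives
$$H^2(p,p_F)\ge\frac{(\mathbb E_{p_F}S-\mathbb E_pS)^2}{4(\mathbb E_pS^2+\mathbb E_{p_F}S^2)}.\tag{2}$$
Let $\tilde Y=\Sigma^{-1/2}(Y-\mathbb E_pY)$. It has mean $0$ and covariance $I$ under $p$, and mean $m$ and covariance $I+\Gamma$ under $p_F$. In each case its centered version $N$ is a Gaussian plus independent terms $(B_i-q)w_i$ with $|w_i|\le1$.

Let $\Omega\succeq I$ be the covariance of $N$, and let $A\succeq0$ have $\operatorname{tr}(A^2)=1$. The fourth cumulant of $B_i$ is $s(1-6s)\le s$, so
$$\operatorname{Var}(N^\top AN)\le2\operatorname{tr}\big((A\Omega)^2\big)+s\sum_i(w_i^\top Aw_i)^2\le2\|\Omega\|_{\rm op}^2+\operatorname{tr}(A^2\Omega)\le3\|\Omega\|_{\rm op}^2 .$$

Let $\gamma=\sqrt{\operatorname{tr}(\Gamma^2)}$. If $\gamma>0$, take $A=\Gamma/\gamma$ and $S=\tilde Y^\top A\tilde Y-\operatorname{tr}A$. Under $p$, it has mean 0 and variance at most 3. Under $p_F$, it has mean $\Delta=\gamma+m^\top Am$ and variance at most $6(1+\gamma)^2+8(1+\gamma)m^\top Am$. So (2) gives
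$$H^2\ge c\,\Delta^2/(1+\Delta)^2\ge c\min(1,\gamma^2).$$
This finishes the case $\gamma\ge1$. If $\gamma<1$ and $m\ne0$, the statistic $S=\langle m,\tilde Y\rangle/|m|$ also gives $H^2\ge|m|^2/(4(3+|m|^2))$. Together these give $H^2\ge c\min(1,\lambda_F)$. ∎

### A.4 Proof of Theorem 4.2

**Parameters.** Constants in $O(\cdot)$ may depend on $\gamma$. Let $k$ be the largest power of two at most $b^{\gamma/30}$. Put $M=k^{12}\lceil b^{(1-\gamma)/2}\rceil$, and let $Q$ be the power of two in $[M,2M)$. Set
$$N=(k+1)\log_2Q=O(k\log k),\qquad d=M+1,\qquad T=k .$$
All these numbers, and $b$, are polynomially bounded in $k$. Moreover,
$$Me^{-4\pi^2\sigma^2}\ge k^{12},\qquad M^2/b\le4k^{-6}.\tag{3}$$

**The datasets.** Let $e_0,\dots,e_M$ be the standard basis, and take $x^*=e_0$. Let $D=\operatorname{diag}(k,1,\dots,1)$. Given a matrix $A\in\{0,1\}^{(M+1)\times N}$ with rows $A_0,\dots,A_M$, the dataset contains:

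- $\lfloor b/M\rfloor$ copies of each of $e_1,\dots,e_M$;
- $\lfloor b/N\rfloor$ copies of each column of $DA/Q$;
- enough zero vectors to reach $2b$ points.

The columns have norm at most $\sqrt{k^2+M}/Q\le1$.

For $\mathcal D_1$, let $A$ be uniform. For $\mathcal D_0$, take $M+1$ LWE pairs, add $Q/k$ to the last entry of pair 0, and let $A_i$ list the binary digits of pair $i$. Applied to uniform pairs, this procedure gives a uniform $A$. Item 3 follows.

**Item 1.** With probability $1-o(1)$, all $|\omega_i|\le k$. The map $(a,\beta)\mapsto\beta-\langle a,y\rangle$ is linear in the binary digits of $(a,\beta)$. So there is $z\in\{0,\dots,Q-1\}^N$ such that, modulo $Q$,
$$\langle A_0,z\rangle\equiv Q/k+\omega_0,\qquad\langle A_i,z\rangle\equiv\omega_i\quad(i\ge1).$$
Since $0<Q/k+\omega_0<Q$, we have $\langle A_0,z\rangle=Q/k+\omega_0+QI$ for an integer $0\le I\le N$, and some entry $A_{0j}$ equals 1. Subtract $QI$ from $z_j$. The first congruence becomes an equality, the others persist, and $\sum_j|z_j|\le2NQ$.

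For $i\ge1$, put $z_i'=(\omega_i-\langle A_i,z\rangle)/Q$. These are integers of size at most $2N+1$, and
$$e_0=\frac{DA}Qz+\sum_{i\ge1}z_i'e_i-\frac{D\omega}Q .$$
So adding $e_0$ to a release is the same as shifting the independent binomial counts of the point types by $(z,z')$ and the Gaussian noise by $-D\omega/Q$.

If $p_j$ is the mass function of $\mathrm{Bin}(r,\frac12)$, and $J\sim\mathrm{Bin}(r+1,\frac12)$, then
$$\sum_j(\sqrt{p_j}-\sqrt{p_{j-1}})^2\le\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}=2\,\mathbb E\Big(1-\frac{2J}{r+1}\Big)^2=\frac2{r+1}.$$
By the triangle inequality, an integer shift $x$ therefore costs at most $x^2/(r+1)$ in $H^2$. A Gaussian shift $x$ costs at most $|x|^2/(8\sigma^2)$. Since $H^2$ is subadditive over products, (3) gives
$$H^2(Y,Y+e_0)=O\Big(\frac{N^3M^2}b+\frac{k^2}M\Big)=O(k^{-3}\log^3k).$$
The same bound holds for $H^2(p,p')$ by convexity. Over $T=k$ independent steps, $H^2(P,P')=o(1)$.

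**Item 2.** Fix a step, and let $u\in\mathbb Z^N$ count the sampled copies of each column. It is independent of $A$ and $W$. We have
$$Y_i\equiv\langle A_i,u\rangle/Q+W_i\pmod1\quad(i\ge1),\qquad Y_0=k\langle A_0,u\rangle/Q+B^*+W_0,$$
where $B^*$ indicates that the target is present and sampled. The attack finds $\hat u\in\{0,\dots,Q-1\}^N$ maximizing the score
$$\frac1M\sum_{i=1}^M\cos2\pi\big(Y_i-\langle A_i,\hat u\rangle/Q\big).$$

For fixed $u$ and $\hat u$, put $\Delta=(u-\hat u)/Q$. The summands are i.i.d., with mean
$$e^{-2\pi^2\sigma^2}\operatorname{Re}\prod_j\frac{1+e^{2\pi\mathrm i\Delta_j}}2 .$$
This equals $e^{-2\pi^2\sigma^2}$ when $\hat u\equiv u$ modulo $Q$. Let $\rho=1/(8kN)$. If some $\Delta_j$ is at distance at least $\rho$ from $\mathbb Z$, the mean is at most $e^{-2\pi^2\sigma^2}\cos\pi\rho\le e^{-2\pi^2\sigma^2}(1-2\rho^2)$.

By Hoeffding's inequality and (3), a score deviates from its mean by $\rho^2e^{-2\pi^2\sigma^2}$ or more with probability at most
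$$2e^{-k^{12}\rho^4/2}=e^{-\Omega(k^4/\log^4k)}.$$
There are $Q^N=e^{O(k\log^2k)}$ candidates and $k$ steps. So with probability $1-o(1)$, at every step, the maximizer has every $\Delta_j$ within $\rho$ of $\mathbb Z$.

On this event, $Y_0-k\langle A_0,\hat u\rangle/Q$ is congruent modulo $k$ to $B^*+W_0$ plus an error of size at most $kN\rho=1/8$. Since $\sigma=O(\sqrt{\log k})$, we also have $|W_0|\le k/4$ at all steps with probability $1-o(1)$. Reducing to $[-k/2,k/2)$ then recovers $B^*+W_0$ to within $1/8$.

With probability $1-o(1)$, the average of these estimates over $k$ steps is within $1/8+o(1)$ of $0$ under $P$ and of $1/2$ under $P'$. Thresholding at $1/4$ has error $o(1)$ on average over $A$. Markov's inequality gives item 2.

**Consequences.** Given a dataset, a circuit can simulate both runs to negligible error and test an attack on them. By item 1, every attack has average advantage $o(1)$ on $\mathcal D_0$. By item 3, polynomial-size attacks have advantage $o(1)$ on $\mathcal D_1$ as well. By item 2, a valid accountant outputs $1-o(1)$ on almost all of $\mathcal D_1$. By item 3, a polynomial-size one does the same on almost all of $\mathcal D_0$. ∎
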